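# A SPECTRAL CONVERGENCE THEORY FOR THICK RESTARTED LANCZOS APPROXIMATIONS TO STIELTJES FUNCTIONS OF POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thick, or deflated, restarting speeds up the restarted Lanczos method for $f(A)b$ by carrying $\ell$ Ritz vectors from one cycle to the next. We analyze this method in exact arithmetic when $A$ is Hermitian positive definite, $f$ is a Stieltjes function, and the smallest Ritz values are kept. Our main result is an a priori error bound that involves all eigenvalues of $A$ and all components of $b$. It holds for every $\ell$ and every restart length, with no assumption on spectral gaps or on the accuracy of the Ritz vectors. The bound compares the method with a polynomial of degree $\ell$ applied to the smoothed vector $e^{-SA}b$. For linear systems it is asymptotically exact: any group of more than $\ell$ distinct eigenvalues, with prescribed nonzero components of $b$, can be scaled and completed to a family of problems on which the ratio of bound to error tends to one. We also prove convergence at the rate of the effective condition number. Finally, suppose that a residual polynomial of degree $K$, bounded by $M$ on $[0,\lambda_{\max}]$, reduces $b$ by a factor $\varepsilon$. If $\ln(\kappa(A)M/\varepsilon)\le\sqrt K$, then thick restarts attain twice the corresponding error bound with $O(K)$ matrix-vector products and $O(\sqrt K)$ stored vectors.

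**Key words.** matrix functions, Stieltjes functions, Lanczos method, thick restarts, deflation, Gauss quadrature, superlinear convergence

**AMS subject classifications.** 65F60, 65F10, 65F50, 65D32

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$ be Hermitian positive definite, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and condition number $\kappa=\lambda_n/\lambda_1>1$, and let $b\neq0$. We consider the approximation of $f(A)b$ for a Stieltjes function

$$f(z)=\int_0^\infty\frac{d\mu(t)}{z+t},\qquad 0<\int_0^\infty\frac{d\mu(t)}{1+t}<\infty, \tag{1.1}$$

where $\mu$ is a positive measure. Examples are $z^{-\gamma}$ for $0<\gamma\le1$ and $\ln(1+z)/z$. To limit storage, the Lanczos process is often restarted after every $m$ steps [8, 12], which can delay convergence severely. A common remedy is to keep the Ritz vectors of the $\ell$ smallest Ritz values at each restart [1, 9, 19, 25]. In experiments, such thick restarts can recover nearly the speed of the unrestarted method [1].

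Frommer, Güttel, and Schweitzer [11] proved that restarted Lanczos converges for every Stieltjes function and every $m$. Their bound covers thick restarts but does not depend on $\ell$. In [11, sec. 5] they describe the usual observation that, after an initial phase, $\kappa$ may be replaced by the effective condition number $\lambda_n/\lambda_{\ell+1}$. They leave its analysis open, noting that it would have to involve the whole spectrum and the components of $b$. Even in dimension three, neither condition number describes the convergence curve.

**Example 1.1.** Take $f(z)=1/z$, $\ell=m=1$, $0<\eta<1$, and

$$A=\operatorname{diag}(\delta\eta,\ \delta,\ 1),\qquad b=\Bigl(\sqrt\eta,\ 1,\ \delta(1-\eta)\sqrt{\eta/(1+\eta)}\Bigr)^T .$$

Let $\delta\to0$, and let the number of cycles $k$ satisfy $2\delta k\to S>0$. The two condition numbers predict the error reductions $e^{-\eta S}$ and $e^{-S}$. By Theorem 5.1 and its proof, the relative error in the energy norm tends to

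$$\frac{1-\eta}{\sqrt{2e^{2\eta S}+2\eta^2e^{2S}}}.$$

For small $\eta$ the error stagnates until $S\approx\ln(1/\eta)$ and only then decays at the effective rate.

This paper gives the analysis asked for in [11]. One form of our main result is the following. Suppose that $S\ge0$ and a polynomial $q$ of degree at most $\ell$, with $q(0)=1$, satisfy

$$\|q(A)e^{-SA}b\|_2\le\varepsilon\|b\|_2,\qquad 0<\varepsilon<1.$$

Then the energy norm of the error after $k$ cycles is at most $C\varepsilon$, with the constant $C$ of [11], as soon as

$$k\ \ge\ (1+u)\left(\frac{\lambda_nS}{2m^2}+\frac{(\ell+1)\ln(1+\kappa/m^2)+\ln(1/\varepsilon)}{2u}\right)\quad\text{for some }u\in(0,1]. \tag{1.2}$$

The factor $e^{-SA}$ accounts for the Ritz values that are discarded, and $q$ accounts for those that are kept. The algorithm knows neither $q$ nor $S$. They can be chosen to suit the spectrum, just as comparison polynomials are chosen in the theory of the conjugate gradient method (CG). The leading term $\lambda_nS/(2m^2)$ is sharp, including its constant, in the limit described in Theorem 5.1.

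The earlier bounds on deflation that we know of take an exact or approximate invariant subspace as given; see, e.g., [18, 22]. Results on the convergence of the retained Ritz values [2, 24] do not say how much a solver gains before they converge. Recent work on $f(A)b$, surveyed in [4], includes near-optimality of unrestarted Lanczos [6, 23], sketched restarts [13], and the limiting behavior of plain restarts [7]. Storage can also be limited by two-pass, multishift, and compression methods [5, 14], and we do not claim that thick restarts are preferable to these.

Our proof starts from an idea of Nemirovskii [20], see also [15], who bounded the CG error by the part of the spectrum below the first Ritz value. That argument needs an orthogonal residual polynomial, a property which restarts destroy. We show that it survives as an inequality, at each of the first $\ell+1$ zeros. A majorization argument then reduces the comparison of two functions on the spectrum to their comparison at one negative point.

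Section 2 describes the method and recalls what is known. Section 3 develops the two tools just mentioned, and section 4 proves the main theorem. Its sharpness is the subject of section 5. Section 6 treats the effective condition number, and section 7 compares thick restarts with unrestarted methods. Section 8 works out two examples in closed form. Exact arithmetic is assumed throughout.

## 2. Thick restarted Lanczos approximations for $f(A)b$

Fix $0\le\ell<n$ and $m\ge1$, and put $N=\ell+m$. We write $\Pi_j$ for the real polynomials of degree at most $j$ and $\Pi_j^0$ for those with value $1$ at the origin. The Chebyshev polynomial of degree $m$ is $T_m$, and $\|v\|_A=(v^HAv)^{1/2}$. Algorithm 1 states the method through the shifted systems $(A+tI)x(t)=b$, as in [11]. For implementations see [9, 12].

> **Algorithm 1: Thick restarted Lanczos method for $f(A)b$.**
>
> Set $\mathcal W_1=\mathcal K_N(A,b)$ and $x^{(0)}(t)=0$. For $k=1,2,\dots$:
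>
> 1. For $t\ge0$, define $x^{(k)}(t)\in x^{(k-1)}(t)+\mathcal W_k$ by $r^{(k)}(t):=b-(A+tI)x^{(k)}(t)\perp\mathcal W_k$.
> 2. Set $f^{(k)}=\int_0^\infty x^{(k)}(t)\,d\mu(t)$.
> 3. Let $\mathcal U_k$ be spanned by the Ritz vectors for the $\ell$ smallest Ritz values of $A$ on $\mathcal W_k$.
> 4. Set $\mathcal W_{k+1}=\mathcal U_k+\mathcal K_m(A,r^{(k)}(0))$.

The first $k$ cycles need $\ell+km$ products with $A$ and storage for $N+O(1)$ vectors. If some $\mathcal W_k$ is invariant under $A$, the iterates are exact and are left unchanged afterwards. Upper bounds are then trivial, so our proofs assume that this has not happened up to the cycle under consideration.

Define

$$E_k(t)=\|x(t)-x^{(k)}(t)\|_{A+tI}^2,\qquad \alpha_m(t)=1\Big/T_m\Bigl(\frac{\lambda_n+\lambda_1+2t}{\lambda_n-\lambda_1}\Bigr),$$

and let $t_0$ be the left endpoint of the support of $\mu$. The function $\alpha_m$ is decreasing. Since $T_m(1+x)\ge1+m^2x$ for $x\ge0$,

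$$\alpha_m(t)\le(1+2m^2t/\lambda_n)^{-1}. \tag{2.1}$$

Each cycle is at least as good as $m$ steps of CG, which leads to the following known result.

**Theorem 2.1** ([11, sec. 5]). *For all $t\ge0$ we have $E_k(t)\le\alpha_m(t)^{2k}E_0(t)$. Moreover,*

$$\|f(A)b-f^{(k)}\|_A\le C\alpha_m(t_0)^k,\qquad C=\|b\|_2\sqrt{\lambda_n}\,f\bigl(\sqrt{\lambda_1\lambda_n}\bigr). \tag{2.2}$$

We also need the polynomial description of the method. It is known [9, 19, 24, 25], and we include the short proof. Let $\theta_1^{(k)}<\dots<\theta_N^{(k)}$ be the Ritz values of cycle $k$, and set

$$\omega_k(z)=\prod_{i\le\ell}\Bigl(1-\frac z{\theta_i^{(k)}}\Bigr),\qquad \psi_k(z)=\prod_{i>\ell}\Bigl(1-\frac z{\theta_i^{(k)}}\Bigr),\qquad \Psi_k=\psi_1\cdots\psi_k,\qquad R_k=\omega_k\Psi_k,$$

with $\omega_0=\Psi_0=R_0=1$.

**Lemma 2.2.** *For $k\ge1$,*

$$\mathcal W_k=\mathcal K_N(A,\Psi_{k-1}(A)b),\qquad \mathcal U_k=\mathcal K_\ell(A,\Psi_k(A)b),\qquad r^{(k)}(t)=\frac{R_k(A)b}{R_k(-t)}.$$

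*Proof.* Assume the formulas for $\mathcal W_k$ and $r^{(k-1)}(t)$, which hold for $k=1$, and put $v=\Psi_{k-1}(A)b$. The Ritz values are the simple zeros of $\pi=\omega_k\psi_k$. Up to scaling, $\pi$ is the only polynomial of degree at most $N$ with $\pi(A)v\perp\mathcal W_k$. The Ritz vectors correspond to the polynomials $\pi(z)/(z-\theta_i^{(k)})$, which gives the formula for $\mathcal U_k$.

The residuals of the vectors in $x^{(k-1)}(t)+\mathcal W_k$ are exactly the vectors $p(A)v$ with $\deg p\le N$ and $p(-t)\Psi_{k-1}(-t)=1$. The Galerkin condition selects a multiple of $\pi$, which gives $r^{(k)}(t)$. Finally, $\Pi_{\ell-1}+\omega_k\Pi_{m-1}=\Pi_{N-1}$ gives $\mathcal W_{k+1}$. ∎

In particular, the subspaces do not change when $A$ is replaced by $A+tI$, and

$$f(A)b-f^{(k)}=\int_0^\infty(A+tI)^{-1}\frac{R_k(A)b}{R_k(-t)}\,d\mu(t). \tag{2.3}$$

Let $\sigma$ be the spectral measure defined by $\int g\,d\sigma=b^Hg(A)b$. The Galerkin condition minimizes the energy norm of the error, so

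$$E_k(0)=\int R_k^2\,\frac{d\sigma}\lambda=\min_{p\in\Pi_N^0}\int p^2\Psi_{k-1}^2\,\frac{d\sigma}\lambda. \tag{2.4}$$

The Ritz values of cycle $k$ are the nodes of the $N$-point Gauss rule for $\Psi_{k-1}^2\,d\sigma$. This rule has positive weights and is exact on $\Pi_{2N-1}$.

The Courant–Fischer theorem gives $\lambda_i\le\theta_i^{(k)}\le\lambda_n$. Since $\mathcal U_k\subset\mathcal W_{k+1}$, it also gives $\theta_i^{(k+1)}\le\theta_i^{(k)}$ for $i\le\ell$. Hence the Ritz values currently retained lie below all those ever discarded. For fixed $k$ we denote the zeros of $R_k$, with multiplicity, by

$$z_1\le z_2\le\dots\le z_d,\qquad d=\ell+km,$$

so that $z_i=\theta_i^{(k)}$ for $i\le\ell$.

## 3. The residual polynomials as low-pass filters

Fix $k\ge1$. For $0\le j\le\ell$ put

$$F_j(z)=\prod_{i=j+1}^d(1-z/z_i).$$

In particular $F_0=R_k$ and $F_\ell=\Psi_k$. The next inequality replaces the orthogonality that is lost by restarting.

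**Lemma 3.1.** *Let $0\le j\le\ell$, $q\in\Pi_j$, and $\xi\le z_{j+1}$. Then*

$$\int q(\lambda)^2\,\frac{F_j(\lambda)^2-F_j(\xi)^2}{\xi-\lambda}\,d\sigma(\lambda)\ge0, \tag{3.1}$$

*where the quotient is understood as a polynomial in $\lambda$.*

*Proof.* Write $F_j=g_1\cdots g_k$, where $g_s=\psi_s$ for $s<k$ and $g_k(z)=\prod_{i>j}(1-z/\theta_i^{(k)})$. Put

$$h_s(\lambda)=\frac{g_s(\lambda)^2-g_s(\xi)^2}{\xi-\lambda}.$$

Telescoping the product shows that the left-hand side of (3.1) equals

$$\sum_{s=1}^k\Bigl(\prod_{r>s}g_r(\xi)^2\Bigr)\int q^2h_s\,\Psi_{s-1}^2\,d\sigma .$$

Since $j+\deg g_s\le N$, the degree of $q^2h_s$ is at most $2N-1$. The Gauss rule of cycle $s$ therefore evaluates the $s$th integral exactly. It suffices to show that $h_s(\theta)\ge0$ at every Ritz value $\theta$ of that cycle.

If $g_s(\theta)=0$, then $\theta\ge\xi$. For $\theta>\xi$ we get $h_s(\theta)=g_s(\xi)^2/(\theta-\xi)\ge0$, and for $\theta=\xi$ we get $h_s(\theta)=-(g_s^2)'(\theta)=0$. If $g_s(\theta)\ne0$, then neither $\theta$ nor $\xi$ exceeds the smallest zero of $g_s$. The function $g_s^2$ decreases up to that zero, so again $h_s(\theta)\ge0$. ∎

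It follows that the eigenvalues above $z_{j+1}$ can be left out of the error bound, however large the residual polynomial may be there.

**Lemma 3.2.** *For $0\le j\le\ell$ and $q\in\Pi_j^0$,*

$$E_k(0)\le\int_{\lambda<z_{j+1}}\frac{q(\lambda)^2F_j(\lambda)^2}{1-\lambda/z_{j+1}}\,\frac{d\sigma(\lambda)}\lambda. \tag{3.2}$$

*Proof.* We have $qF_j=p\Psi_{k-1}$ with $p\in\Pi_N^0$, so (2.4) gives $E_k(0)\le\int q^2F_j^2\,d\sigma/\lambda$. Add (3.1) with $\xi=z_{j+1}$, for which $F_j(\xi)=0$. Because

$$\frac1\lambda+\frac1{\xi-\lambda}=\frac1{\lambda(1-\lambda/\xi)},$$

the result is (3.2) with the integral extended over the whole spectrum. Its integrand is nonpositive for $\lambda\ge\xi$. ∎

The right-hand side of (3.2) still contains the unknown Ritz values. To remove them we introduce the class $\mathcal F_\ell$ of comparison functions

$$\varphi(z)=e^{-Sz}\prod_{i=1}^\ell(1-z/y_i),\qquad S\ge0,\quad 0<y_1\le\dots\le y_\ell\le\infty. \tag{3.3}$$

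A comparison at one point of the negative axis is enough, because we are free to choose $j$ in Lemma 3.2. The last step of the following proof is the summation by parts familiar from weak majorization [17].

**Lemma 3.3.** *Let $\varphi\in\mathcal F_\ell$ and $\tau>0$. If*

$$R_k(-\tau)^2\ge(1+\tau/z_1)\,\varphi(-\tau)^2, \tag{3.4}$$

*then $E_k(0)\le\int\varphi^2\,d\sigma/\lambda$.*

*Proof.* Let $c(z)=\ln(1+\tau/z)$, with $c(\infty)=0$. Define two nonincreasing sequences of length $L=2d-1>2\ell$ by

$$\begin{aligned}(u_r)&=\bigl(c(z_1),c(z_2),c(z_2),\dots,c(z_d),c(z_d)\bigr),\\ (v_r)&=\bigl(c(y_1),c(y_1),\dots,c(y_\ell),c(y_\ell),0,\dots,0\bigr).\end{aligned}$$

Put $s_0=0$ and $s_r=\sum_{i\le r}(u_i-v_i)$. Condition (3.4) says that $s_L\ge2\tau S$.

For $i\le\ell$ we have $u_{2i-1}-v_{2i-1}\ge u_{2i}-v_{2i}$, and hence $s_{2i-1}\ge\min\{s_{2i-2},s_{2i}\}$. From the index $2\ell$ on, $s_r$ increases. The minimum of $s_0,\dots,s_L$ is therefore attained at an index $2j$ with $0\le j\le\ell$. Since $s_{2j}\le s_0=0$,

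$$s_r-s_{2j}\ge0\quad(r>2j),\qquad s_L-s_{2j}\ge2\tau S. \tag{3.5}$$

In particular $v_{2j+1}\le u_{2j+1}$, so all $u_r$ and $v_r$ with $r>2j$ lie in $[0,c(z_{j+1})]$.

Fix $0<\lambda<z_{j+1}$. On that interval the function

$$G(u)=-\ln\bigl(1-\lambda(e^u-1)/\tau\bigr)$$

is finite and convex. It satisfies $G(c(z))=-\ln(1-\lambda/z)$. The numbers $g_r=G'(v_r)$, $r>2j$, are nonincreasing, and $g_L=G'(0)=\lambda/\tau$. Convexity and (3.5) give

$$\begin{aligned}\sum_{r>2j}\bigl(G(u_r)-G(v_r)\bigr)&\ge\sum_{r>2j}g_r(u_r-v_r)\\&=\sum_{r=2j+1}^{L-1}(g_r-g_{r+1})(s_r-s_{2j})+g_L(s_L-s_{2j})\ \ge\ 2S\lambda .\end{aligned}$$

After exponentiation this reads

$$\frac{F_j(\lambda)^2}{1-\lambda/z_{j+1}}\le e^{-2S\lambda}\prod_{i=j+1}^\ell(1-\lambda/y_i)^2 .$$

The index $j$ does not depend on $\lambda$. Lemma 3.2 with $q(z)=\prod_{i\le j}(1-z/y_i)$ completes the proof. ∎

## 4. Convergence of thick restarted Lanczos for Stieltjes matrix functions

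If (3.4) fails, then $R_k(-\tau)$ is small. In that case the fast convergence of the system with shift $\tau$ carries over to the unshifted system. The two cases give the two terms in the following definition. For $w\ne0$ let

$$\begin{aligned}\Gamma_k(\varphi,\tau)&=(1+\tau/\lambda_1)\,\varphi(-\tau)\,\alpha_m(\tau)^k,\\ B_k(w)&=\inf_{\varphi\in\mathcal F_\ell,\ \tau>0}\ \max\Bigl\{\frac{\|\varphi(A)w\|_2}{\|w\|_2},\ \Gamma_k(\varphi,\tau)\Bigr\}.\end{aligned} \tag{4.1}$$

No quantity produced by the iteration appears in (4.1).

**Theorem 4.1.** *Let $A$ be Hermitian positive definite and let $f$ be of the form (1.1). For all $\ell\ge0$, $m\ge1$, and $k\ge1$, the iterates of Algorithm 1 satisfy*

$$\|A^{-1}b-x^{(k)}(0)\|_A\le B_k(A^{-1/2}b)\,\|A^{-1}b\|_A \tag{4.2}$$

*and, with $C$ from (2.2),*

$$\|f(A)b-f^{(k)}\|_A\le C\,B_k(b). \tag{4.3}$$

*Proof.* Fix $\varphi\in\mathcal F_\ell$ and $\tau>0$. If (3.4) holds, Lemma 3.3 gives $E_k(0)\le\|\varphi(A)A^{-1/2}b\|_2^2$. If it fails, we use Lemma 2.2, Theorem 2.1, $z_1\ge\lambda_1$, and $E_0(\tau)\le E_0(0)$ to obtain

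$$E_k(0)\le\Bigl(1+\frac\tau{\lambda_1}\Bigr)\int\frac{R_k^2\,d\sigma}{\lambda+\tau}=\Bigl(1+\frac\tau{\lambda_1}\Bigr)R_k(-\tau)^2E_k(\tau)\le\Gamma_k(\varphi,\tau)^2E_0(0).$$

This proves (4.2).

Now let $t\ge0$. Apply the same argument to $A+tI$, with the same $\tau$ and the function

$$\varphi_t(z)=\frac{\varphi(z-t)}{\varphi(-t)}=e^{-Sz}\prod_{i=1}^\ell\Bigl(1-\frac z{y_i+t}\Bigr)\in\mathcal F_\ell .$$

None of the three factors of $\Gamma_k$ increases under this change. Also $\varphi_t(A+tI)=\varphi(A)/\varphi(-t)$ with $\varphi(-t)\ge1$. Therefore

$$E_k(t)^{1/2}\le\frac{\max\{\|\varphi(A)b\|_2,\ \Gamma_k(\varphi,\tau)\|b\|_2\}}{\sqrt{\lambda_1+t}}.$$

We take the infimum over $\varphi$ and $\tau$ and integrate as in [11, sec. 4]. Since $\|v\|_A^2\le\lambda_n(\lambda_n+t)^{-1}\|v\|_{A+tI}^2$,

$$\|f(A)b-f^{(k)}\|_A\le B_k(b)\,\|b\|_2\int_0^\infty\frac{\sqrt{\lambda_n}\,d\mu(t)}{\sqrt{(\lambda_1+t)(\lambda_n+t)}}.$$

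The denominator is at least $\sqrt{\lambda_1\lambda_n}+t$, which gives (4.3). ∎

Taking $\varphi(z)=e^{-Sz}$ and letting first $\tau\to0$ and then $S\to\infty$ shows that

$$B_k(w)\le\alpha_m(0)^k<1. \tag{4.4}$$

For $t_0=0$ the bound (2.2) is thus the special case of (4.3) in which no zero $y_i$ is used. For $t_0>0$ the theorem can also be applied to $A+t_0I$ and $f(z-t_0)$.

The following consequence, with $w=b$, is the statement made in the introduction.

**Corollary 4.2.** *Let $q\in\Pi_\ell^0$, $S\ge0$, and $0<\varepsilon<1$ satisfy $\|q(A)e^{-SA}w\|_2\le\varepsilon\|w\|_2$. Then $B_k(w)\le\varepsilon$ for every $k$ that satisfies (1.2).*

*Proof.* Replace each zero $y\in\mathbb C$ of $q$ by $\max\{|y|,\lambda_1\}$. This does not increase $|1-\lambda/y|$ for any $\lambda\ge\lambda_1$. It yields $\varphi\in\mathcal F_\ell$ with $\|\varphi(A)w\|_2\le\varepsilon\|w\|_2$.

Take $\tau=u\lambda_n/m^2$. By (2.1) and the inequality $\ln(1+2u)\ge2u/(1+u)$,

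$$\ln\Gamma_k(\varphi,\tau)\le(\ell+1)\ln(1+\kappa/m^2)+\frac{u\lambda_nS}{m^2}-\frac{2uk}{1+u}.$$

Under (1.2) the right-hand side is at most $\ln\varepsilon$. ∎

**Remark 4.3.** For positive definite $A$, harmonic Ritz pairs are ordinary Ritz pairs in the inner product $v^HAw$. Multiplication by $A^{1/2}$ therefore turns GMRES with deflated restarting [19] into Algorithm 1 for the vector $A^{1/2}b$. By (4.2), its residual after $k$ cycles has Euclidean norm at most $B_k(b)\|b\|_2$.

**Remark 4.4.** In [11] the first cycle has $m$ steps rather than $\ell+m$. If $m>\ell$, all our upper bounds hold for that variant too. The only changes are that $\psi_1$ has degree $m-\ell$ and the first Gauss rule has $m$ nodes.

## 5. Sharpness of the bound

Restarts are most harmful when the small eigenvalues lie far below $\lambda_n/m^2$. We show that in this regime (4.2) is attained along the whole convergence curve, for any configuration of more than $\ell$ small eigenvalues.

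We need one elementary fact. Let a measure have positive weights $\nu_i$ at $r+1$ distinct points $\xi_i$, and let $\chi(z)=\prod_i(z-\xi_i)$. Up to scaling, the divided difference is the only functional on these points that annihilates $\Pi_{r-1}$. Hence, for $\pi\in\Pi_r$,

$$\pi\perp\Pi_{r-1}\quad\Longleftrightarrow\quad\nu_i\,\pi(\xi_i)\,\chi'(\xi_i)\ \text{ does not depend on }i. \tag{5.1}$$

Let $\zeta_j=\sin^2(j\pi/(2m))$, $0\le j\le m$, be the points at which $T_m(1-2\zeta_j)=(-1)^j$. Their nodal polynomial satisfies $\chi'(\zeta_0)/\chi'(\zeta_j)=(-1)^j\gamma_j$, where $\gamma_j=2$ for $0<j<m$ and $\gamma_m=1$.

**Theorem 5.1.** *Fix $\ell\ge0$, $m\ge1$, and $p>\ell$. Let $\Lambda=\operatorname{diag}(\beta_1,\dots,\beta_p)$ have distinct positive entries, and let $c\in\mathbb R^p$ have no zero entry. There is a vector $\hat c\in\mathbb R^m$ with the following property. Apply Algorithm 1 to*

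$$A_\delta=\operatorname{diag}(\delta\Lambda,\zeta_1,\dots,\zeta_m),\qquad b_\delta=\begin{pmatrix}c\\ \delta^\ell\hat c\end{pmatrix},$$

*and let $k=k(\delta)$ satisfy $2m^2\delta k\to S\in(0,\infty)$ as $\delta\downarrow0$. Then the relative error $(E_k(0)/E_0(0))^{1/2}$ and its bound $B_k(A_\delta^{-1/2}b_\delta)$ both converge to*

$$\rho(S)=\min_{q\in\Pi_\ell^0}\frac{\|q(\Lambda)e^{-S\Lambda}\Lambda^{-1/2}c\|_2}{\|\Lambda^{-1/2}c\|_2}>0 .$$

*Proof.* Since $p>\ell$, the function $\rho$ is positive and continuous. By (4.2) it suffices to bound $B_k$ from above and the error from below.

*Upper bound.* Let $0<S'<S$ and let $q$ attain $\rho(S')$. For $w=A_\delta^{-1/2}b_\delta$ we have

$$\|q(A_\delta/\delta)e^{-S'A_\delta/\delta}w\|_2/\|w\|_2\to\rho(S'),$$

because the contributions of $\zeta_1,\dots,\zeta_m$ are negligible. Here $\lambda_n=1$ and $\kappa=O(1/\delta)$. Choose $u\in(0,1]$ with $(1+u)S'<S$. For any fixed $\varepsilon>\rho(S')$, condition (1.2) with $S'/\delta$ in place of $S$ holds for all small $\delta$. Corollary 4.2 and (4.4) give $\limsup B_k\le\rho(S')$, and we let $S'\to S$.

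*One cycle as a smooth map.* Consider a cycle whose starting vector has spectral weights $\varrho_i>0$ at $\delta\beta_i$ and $\delta^{2\ell}\nu_j>0$ at $\zeta_j$. There are more than $N$ such points, so the method does not terminate in this cycle. We look for the orthogonal polynomial of degree $N$ in the form $g_\delta\psi$. Here $\psi\in\Pi_m^0$, and $g_\delta(z)=\delta^\ell g(z/\delta)$ with $g$ monic of degree $\ell$. Note that $g_\delta(z)$ is a polynomial in $z$ and $\delta$, and that $g_0(z)=z^\ell$.

After division by powers of $\delta$, orthogonality to $z^r\psi$ and to $z^rg_\delta$ becomes

$$\sum_i\varrho_i\,g(\beta_i)\psi(\delta\beta_i)^2\beta_i^r+\delta^{\ell-r}\sum_j\nu_j\,g_\delta(\zeta_j)\psi(\zeta_j)^2\zeta_j^r=0,\qquad0\le r<\ell, \tag{5.2}$$

$$\sum_i\varrho_i\,g(\beta_i)^2\psi(\delta\beta_i)(\delta\beta_i)^r+\sum_j\nu_j\,g_\delta(\zeta_j)^2\psi(\zeta_j)\zeta_j^r=0,\qquad0\le r<m. \tag{5.3}$$

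At $\delta=0$, (5.2) is a nonsingular linear system for $g$ alone. Its solution is the monic orthogonal polynomial for the weights $\varrho_i$ at $\beta_i$. Put $h(\varrho)=\sum_i\varrho_ig(\beta_i)^2>0$ for this solution. Then (5.3) says that $\psi$ is orthogonal to $\Pi_{m-1}$ for the weights $h(\varrho)$ at $\zeta_0=0$ and $\nu_j\zeta_j^{2\ell}$ at $\zeta_j$. By (5.1) this linear system has the unique solution given by

$$\psi(\zeta_j)=(-1)^je^{-u_j},\qquad u_j:=\ln\frac{\nu_j\zeta_j^{2\ell}}{\gamma_jh(\varrho)},\qquad1\le j\le m. \tag{5.4}$$

The Jacobian with respect to the free coefficients of $(g,\psi)$ is therefore block triangular and nonsingular at $\delta=0$. By the implicit function theorem, $(g,\psi)$ is a smooth function of $(\delta,\varrho,\nu)$ for small $|\delta|$, uniformly on compact sets of positive weights.

For small $\delta>0$ the zeros of $g_\delta$ are $O(\delta)$, while $\psi$ has $m$ positive zeros bounded away from $0$. The two factors are coprime, so $\psi\Pi_{\ell-1}+g_\delta\Pi_{m-1}=\Pi_{N-1}$. Thus $g_\delta\psi$ is the required orthogonal polynomial, and the zeros of $\psi$ are the discarded Ritz values. By Lemma 2.2, the cycle maps the weights to $\varrho_i\psi(\delta\beta_i)^2$ and $\nu_j\psi(\zeta_j)^2$.

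*Iterating the map.* Use the coordinates $v=(\ln\varrho_i)$ and $u=(u_j)$, and write $\beta=(\beta_i)$. By (5.4), at $\delta=0$ the map is $(v,u)\mapsto(v,-u)$. This is the two-periodic behavior of restarted CG on $m+1$ eigenvalues [10]. If also $u=0$, then $\psi(z)=T_m(1-2z)$ and $\psi'(0)=-2m^2$. One cycle therefore has the form

$$v^+=v-4m^2\delta\beta+O(\delta\|u\|+\delta^2),\qquad u^+=-u+\delta H(v,u)+O(\delta^2),$$

with $H$ smooth. Two cycles give

$$u^{++}=u+\delta\bigl(H(v,-u)-H(v,u)\bigr)+O(\delta^2)=u+O(\delta\|u\|+\delta^2).$$

Initially $\varrho_i=c_i^2$. We choose $\hat c_j^2=\gamma_jh(\varrho)\zeta_j^{-2\ell}$, so that $u^{(0)}=0$. The estimates above are uniform on the compact set

$$\|u\|_\infty\le1,\qquad\|v-v^{(0)}\|_\infty\le2S\|\beta\|_\infty+1.$$

As long as the iterates remain in this set and $s\le k=O(1/\delta)$, the discrete Gronwall inequality yields

$$u^{(s)}=O(\delta),\qquad v^{(s)}=v^{(0)}-4m^2\delta s\,\beta+O(\delta).$$

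For small $\delta$ the iterates consequently cannot leave the set before cycle $k$. It follows that $\varrho_i^{(k)}\to c_i^2e^{-2S\beta_i}$.

*Lower bound.* Dropping the terms at $\zeta_1,\dots,\zeta_m$ from $\int\omega_k^2\Psi_k^2\,d\sigma/\lambda$ gives

$$\delta E_k(0)\ge\min_{q\in\Pi_\ell^0}\sum_iq(\beta_i)^2\varrho_i^{(k)}/\beta_i .$$

Since $\delta E_0(0)\to\sum_ic_i^2/\beta_i$, we obtain $\liminf E_k(0)/E_0(0)\ge\rho(S)^2$. ∎

## 6. The effective condition number

In this section we write $a=\lambda_{\ell+1}$, assume $a<\lambda_n$, and put

$$D=\prod_{i=1}^\ell\frac a{\lambda_i},\qquad\alpha_m^{\rm eff}(t)=1\Big/T_m\Bigl(\frac{\lambda_n+a+2t}{\lambda_n-a}\Bigr).$$

As in the classical treatment of outlying eigenvalues for CG [3], we first place the zeros of $\varphi$ at $\lambda_1,\dots,\lambda_\ell$. The resulting bound is uniform in the vector and needs no gap between $\lambda_\ell$ and $\lambda_{\ell+1}$.

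**Corollary 6.1.** *For all $w\ne0$, $k\ge1$, and $\tau>0$,*

$$B_k(w)\le2.1^\ell D\,\bigl[(1+\tau/\lambda_1)\,\alpha_m(\tau)^k\bigr]^{a/(a+\tau)} .$$

*Proof.* For $S\ge0$ take $\varphi(z)=e^{-Sz}e^{-\ell z/(ea)}\prod_{i\le\ell}(1-z/\lambda_i)$. For $\lambda\ge a$ the product has modulus at most $D(\lambda/a)^\ell\le De^{\ell\lambda/(ea)}$. Hence $\|\varphi(A)\|_2\le De^{-Sa}$. Moreover $\Gamma_k(\varphi,\tau)\le DXe^{S\tau}$, where

$$X=(1+\tau/a)^\ell e^{\ell\tau/(ea)}(1+\tau/\lambda_1)\,\alpha_m(\tau)^k .$$

If $X<1$, choosing $e^{-S(a+\tau)}=X$ gives $B_k(w)\le DX^{a/(a+\tau)}$. If $X\ge1$, the same inequality follows from (4.4). Raised to the power $a/(a+\tau)$, each of the first two factors of $X$ is at most $e^{\ell/e}$. Finally, $e^{2/e}<2.1$. ∎

With $\tau=a$ the factor per cycle is at most $T_m(1+2a/\lambda_n)^{-1/2}$. This is the square root of the Chebyshev factor for the condition number $\lambda_n/a+1$. When $m^2a/\lambda_n\to0$, we may instead choose $a\ll\tau\ll\lambda_n/m^2$. The factor is then $\exp(-(2+o(1))m^2a/\lambda_n)$, whose exponent is asymptotically that of $\alpha_m^{\rm eff}(0)$.

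If the constant may depend on $b$, the factor proposed in [11, sec. 5] holds exactly for every $m$.

**Theorem 6.2.** *Let $f$ be of the form (1.1).*

(i) *For every Hermitian positive definite $A$ with $a<\lambda_n$ and every $b$, there is a constant $C'=C'(A,b,f,\ell,m)$ such that*

$$\|f(A)b-f^{(k)}\|_A\le C'\alpha_m^{\rm eff}(t_0)^k\qquad\text{for all }k.$$

(ii) *Let $0<\lambda_1<\dots<\lambda_\ell<a<\lambda_n$, and let $A$ be diagonal with entries $\lambda_1,\dots,\lambda_\ell$ and $\xi_j=a+(\lambda_n-a)\zeta_j$, $0\le j\le m$. For every $\eta>0$ there is a vector $b$ with*

$$\liminf_{k\to\infty}\|f(A)b-f^{(k)}\|_A^{1/k}\ge e^{-\eta}\alpha_m^{\rm eff}(t_0).$$

*Proof.* (i) The case $\ell=0$ is Theorem 2.1, so let $\ell\ge1$. After a shift we may assume $t_0=0$. We may also assume that the method never terminates. Restricting $A$ to the invariant subspace generated by $b$ does not increase $\alpha:=\alpha_m^{\rm eff}(0)$. We can therefore take $A$ diagonal with simple eigenvalues and all $b_i\ne0$. Since $n>N$, we still have $\alpha>0$.

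Let $T\in\Pi_m^0$ be the scaled Chebyshev polynomial of $[a,\lambda_n]$. Then $|T|\le\alpha$ on that interval and $|T|\le1$ on $[0,a]$. Write $r^{(k)}=r^{(k)}(0)$. Using $p=T\omega_k$ in (2.4) for cycle $k+1$ gives

$$E_{k+1}(0)\le\alpha^2E_k(0)+\sum_{i\le\ell}|r_i^{(k)}|^2/\lambda_i. \tag{6.1}$$

Fix $\xi\in(\lambda_\ell,a)$ and let $q(z)=\prod_{i\le\ell}(z-\lambda_i)$. All zeros of $\Psi_k$ lie in $[a,\lambda_n]$, so Lemma 3.1 applies with $j=\ell$. It gives

$$\int_{\lambda\ge a}\frac{q^2\Psi_k^2}{\lambda-\xi}\,d\sigma\le\Psi_k(\xi)^2\int_{\lambda\ge a}\frac{q^2}{\lambda-\xi}\,d\sigma .$$

Thus $\int_{\lambda\ge a}\Psi_k^2\,d\sigma=O(\Psi_k(\xi)^2)$ as $k\to\infty$.

For $i\le\ell$ let $q_i(z)=q(z)/(z-\lambda_i)$. The residual is orthogonal to $q_i(A)\Psi_k(A)b\in\mathcal U_k$. Among the first $\ell$ entries of this vector, only the $i$th is nonzero. The Cauchy–Schwarz inequality now gives

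$$\frac{|r_i^{(k)}|}{\|r^{(k)}\|_2}=O\Bigl(\frac{\Psi_k(\xi)}{\Psi_k(\lambda_i)}\Bigr)=O(\vartheta^k),\qquad\vartheta=\Bigl(\frac{\lambda_n-\xi}{\lambda_n-\lambda_\ell}\Bigr)^m<1 .$$

By (6.1), $E_{k+1}(0)\le\alpha^2(1+O(\vartheta^{2k}))E_k(0)$, and therefore $E_k(0)=O(\alpha^{2k})$. Since $R_k(-t)\ge1$, (2.3) shows that the $i$th entry of $f(A)b-f^{(k)}$ has modulus at most $f(\lambda_i)|r_i^{(k)}|$. This proves (i).

(ii) The matrix has $N+1$ distinct eigenvalues. By (5.1), any $N$ numbers that strictly interlace them are the first Ritz values for some $b$ without zero entries. We choose $\psi_1=T$, and choose $\theta_i^{(1)}\in(\lambda_i,\lambda_{i+1})$ for $i\le\ell$ such that

$$\sum_{i\le\ell}\ln\frac{a-\lambda_i}{a-\theta_i^{(1)}}\le\eta .$$

Strict interlacing holds in every cycle, so no entry of a starting vector vanishes. Dividing the relations (5.1) for two consecutive cycles shows that $\psi_k\psi_{k+1}Q_k$ is constant on the spectrum, where

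$$Q_k(z)=\prod_{i\le\ell}\frac{z-\theta_i^{(k+1)}}{z-\theta_i^{(k)}},\qquad1\le Q_k(z)\le Q_k(a)\quad\text{for }z\ge a .$$

Let $o_k=\max_j\ln|\psi_k(\xi_j)|-\min_j\ln|\psi_k(\xi_j)|$. Then $o_1=0$ and $o_{k+1}\le o_k+\ln Q_k(a)$. The sum telescopes, so $o_k\le\eta$ for all $k$.

Lagrange interpolation at the extremal points $\xi_j$ gives $\max_j|\psi_k(\xi_j)|\ge\alpha_m^{\rm eff}(t)\psi_k(-t)$. Since $\xi_0=a$ and the retained Ritz values decrease,

$$\frac{|R_k(a)|}{R_k(-t)}\ge\frac{|\omega_1(a)|}{\omega_1(-t)}\bigl(e^{-\eta}\alpha_m^{\rm eff}(t)\bigr)^k .$$

In the entry of (2.3) that belongs to $a$, the integrand has constant sign. Every interval $[t_0,t_1]$ with $t_1>t_0$ has positive $\mu$-measure. We restrict the integral to this interval, take $k$th roots, and let $k\to\infty$ and then $t_1\to t_0$. ∎

## 7. Comparison with unrestarted methods

A residual polynomial $P$ with positive zeros and $\|P(A)b\|_2\le\varepsilon\|b\|_2$ yields the error bound $C\varepsilon$ for $f(A)b$, by the integration in section 4. We now show when thick restarts attain twice this bound. The polynomial may be adapted to $A$ and $b$ in any way, and it may be the actual CG polynomial. The result therefore covers superlinear convergence, as long as $P$ is not too large on $[0,\lambda_n]$.

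**Theorem 7.1.** *Let $0<\varepsilon<1$ and $K\ge1$. Suppose that $P\in\Pi_K^0$ satisfies $\|P(A)w\|_2\le\varepsilon\|w\|_2$ and $|P|\le M$ on $[0,\lambda_n]$. If $\ell+1\ge\ln(M/\varepsilon)$, then $B_k(w)\le2\varepsilon$ whenever*

$$km\ \ge\ 3K+\frac{7K^2}{(\ell+1)m}+m\ln\frac{\kappa M}\varepsilon. \tag{7.1}$$

*In particular, if $\ln(\kappa M/\varepsilon)\le\sqrt K$, then the choice $\ell=m=\lceil\sqrt K\rceil$ gives $B_k(w)\le2\varepsilon$ after at most $11K+O(\sqrt K)$ products with $A$, using $2\sqrt K+O(1)$ vectors.*

*Proof.* V. A. Markov's inequality [21] bounds $|P^{(j)}|$ on $[0,\lambda_n]$ by $M(2/\lambda_n)^jT_K^{(j)}(1)$. Since $T_K^{(j)}(1)\le K^{2j}/(2j-1)!!$,

$$\frac{|P^{(j)}(\lambda)|}{j!}\le\frac{M(4K^2/\lambda_n)^j}{(2j)!},\qquad0\le\lambda\le\lambda_n. \tag{7.2}$$

Let $q$ be the Taylor polynomial of $P$ at $0$ of degree at most $\ell$. Put $J=\ell+1$ and $S=e^2K^2/(J\lambda_n)$. We use Taylor's theorem together with $\lambda^Je^{-S\lambda}\le(J/(eS))^J$ and $(2J)!\ge(2J/e)^{2J}$. On $[0,\lambda_n]$ this gives

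$$|P(\lambda)-q(\lambda)|\,e^{-S\lambda}\le M\Bigl(\frac{eK^2}{\lambda_nSJ}\Bigr)^J=Me^{-J}\le\varepsilon .$$

Hence $\|q(A)e^{-SA}w\|_2\le2\varepsilon\|w\|_2$. Let $y_i$ be the moduli of the zeros of $q$, padded with $\infty$ if $\deg q<\ell$, and define $\varphi$ by (3.3). As in Corollary 4.2, $\|\varphi(A)w\|_2\le2\varepsilon\|w\|_2$.

It remains to bound $\varphi(-\tau)$. By (7.2), $|q(z)|\le M\cosh(2K\sqrt{|z|/\lambda_n})$ for all complex $z$. Jensen's formula gives

$$\sum_i\max\{0,\ln(r/y_i)\}\le\ln M+2K\sqrt{r/\lambda_n},\qquad r>0.$$

Integrating against $\tau(r+\tau)^{-2}\,dr$ over $(0,\infty)$ yields

$$\sum_i\ln(1+\tau/y_i)\le\ln M+\pi K\sqrt{\tau/\lambda_n}.$$

Take $\tau=\lambda_n/m^2$. Then $\alpha_m(\tau)\le1/3$ by (2.1), and $1+\tau/\lambda_1\le2\kappa$. Therefore

$$\ln\Gamma_k(\varphi,\tau)\le\ln(2\kappa M)+\frac{\pi K}m+\frac{e^2K^2}{(\ell+1)m^2}-k\ln3 .$$

Because $\pi<3\ln3$, $e^2<7\ln3$, and $1<\ln3$, condition (7.1) makes this at most $\ln(2\varepsilon)$. ∎

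## 8. Examples

We close with two spectra for which the weighted approximation problem can be treated in closed form. Acceleration is delayed in the first and immediate in the second.

**Example 8.1.** In Theorem 5.1 let $p=\ell+1$ and $\beta_1<\dots<\beta_{\ell+1}$, and let $L_i$ be the Lagrange polynomials for these points. For given $S$ choose $c_i^2=\beta_i|L_i(0)|e^{S\beta_i}$. The constraint $q(0)=1$ reads $\sum_iL_i(0)q(\beta_i)=1$, and the Cauchy–Schwarz inequality gives

$$\rho(S)=\Bigl(\sum_{i=1}^{\ell+1}|L_i(0)|e^{S\beta_i}\Bigr)^{-1}\ \sim\ e^{-S\beta_{\ell+1}}\prod_{i=1}^\ell\Bigl(\frac{\beta_{\ell+1}}{\beta_i}-1\Bigr)\qquad(S\to\infty).$$

In the limit of Theorem 5.1 we have $\alpha_m^{\rm eff}(0)^k\to e^{-S\beta_{\ell+1}}$. If $\beta_{\ell+1}\ge2\beta_\ell$, the product is at least $2^{-\ell}D$. The factor $D$ in Corollary 6.1 thus reflects a real delay of the method.

**Example 8.2.** Let $A=\operatorname{diag}(1,2,\dots,n)$, which has no outlying eigenvalues. For $S>0$ put $s=e^{-2S}$. The Meixner polynomials for the weight $s^x$ on $x=0,1,2,\dots$, normalized to $1$ at the origin, have squared norms $s^{-j}/(1-s)$ [16, sec. 9.10]. Expanding $q$ in these polynomials and subtracting the term $x=0$ gives

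$$\min_{q\in\Pi_\ell^0}\sum_{x=1}^\infty q(x)^2e^{-2Sx}=\frac1{1-s^{\ell+1}}-1=\frac1{e^{2S(\ell+1)}-1}.$$

Fix $\ell$, $m$, and $\varepsilon\in(0,1)$, and let $n\to\infty$. By Corollary 4.2, for every $b$ the error is at most $C\varepsilon$ after

$$(1+o(1))\,\frac{n\,\ln\sqrt{1+\varepsilon^{-2}}}{2m^2(\ell+1)}$$

cycles. For $t_0=0$ the bound (2.2) requires $(1+o(1))\,n\ln(1/\varepsilon)/(2m^2)$ cycles. At a fixed small tolerance the guarantee therefore improves by essentially the factor $\ell+1$, even when $\ell$ is much larger than $\ln(1/\varepsilon)$. Corollary 6.1 cannot show this, because its constant grows exponentially with $\ell$.

Some questions remain open. We have proved sharpness of Theorem 4.1 only for linear systems and in the limit of section 5. We do not know whether the constant in Theorem 6.2(i) can be chosen uniformly over unit vectors $b$. Our arguments rely on positive Gauss weights and real Ritz values, so they do not cover non-Hermitian matrices.
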